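# Short Segments in Multiscale Change-point Segmentation: The Rate Exponents of SMUCE

Claude

*Autonomous unpublished manuscript*

## Summary

SMUCE fits a step function with as few jumps as a multiscale test allows, and breaks ties by maximum likelihood. For signals that are not step functions, its known $L^p$ error bounds deteriorate once $p>2$. We determine the exact exponents of its worst-case rates in probability. We assume Gaussian noise of known variance, the system of all intervals, and a threshold between a positive constant and a multiple of $\sqrt{\log n}$.

Over Hölder balls of order $0<\alpha\le1$, SMUCE has the minimax exponent if and only if $p\le4$. Its worst-case sup-norm error is $n^{-1/6+o(1)}$ for Lipschitz functions. For $\alpha<1/2$ this error is of order $\sqrt{\log n}$, as large as that of the raw data. Over bounded variation balls, in contrast, SMUCE is minimax up to log-factors for every finite $p$. These results follow from upper and lower bounds on the frequency of very short segments.

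## 1 Introduction

Consider the regression model

$$y_i=f(i/n)+\xi_i,\qquad i=0,\dots,n-1,\tag{1.1}$$

with independent standard Gaussian $\xi_i$. A multiscale change-point segmentation minimizes the number of jumps under a multiscale constraint. There are usually many minimizers, and the error bounds of Guo (2017) hold for all of them. For $p>2$, those bounds are driven by the possibility that a fixed fraction of the segments contain only a few observations. Such segments look wasteful in a fit with the fewest jumps. This suggests two questions.

(i) How short can a segment be when the signal has no jumps, and how often does a short segment occur?

(ii) Does choosing the minimizer by maximum likelihood prevent short segments?

### 1.1 Methodology

For an interval $I$ of indices, let $|I|$ be its cardinality, $y(I)=\sum_{i\in I}y_i$, and $z_c(I)=y(I)-c|I|$. We require of a step function with jumps on the grid that

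$$|z_c(I)|\le w(|I|),\qquad w(m):=\sqrt m\,\Big(q+\sqrt{2\log(en/m)}\Big),\tag{1.2}$$

whenever $I$ lies in a segment with value $c$. A *solution* is such a function with the fewest segments. SMUCE (Frick et al., 2014), denoted by $\hat f_n$, is the solution of largest likelihood. The following is assumed throughout.

**Assumption 1.** There are constants $q_0,a>0$ with $q_0\le q\le a\sqrt{\log n}$ for all large $n$.

This covers fixed positive thresholds as well as the universal threshold $a\sqrt{\log n}$.

### 1.2 Related work

Guo (2017) and Li et al. (2019) obtain, up to log-factors, the $L^p$ rate with exponent

$$\frac{\alpha}{2\alpha+1}\min\{1,2/p\}\tag{1.3}$$

over Hölder and approximation classes of order $\alpha$. They allow sub-Gaussian noise and general interval systems. These are the best bounds for SMUCE on these classes that we know of. Guo (2017, Example 3.2.3) and the arXiv version of Li et al. (2019, Example 1) describe (1.3) as minimax. For $p>2$ this is incorrect, since the minimax exponent over Hölder balls is $\alpha/(2\alpha+1)$ for all $p\le\infty$ (Stone, 1982). We show that (1.3) is not the exponent of SMUCE either.

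Boysen et al. (2009) give $L^2$ rates for jump-penalized least squares. Cattaneo et al. (2022) show that small cells spoil the uniform convergence of CART, already for a constant signal. The mechanism here is different: the short segments are ones whose removal would violate the constraint.

We borrow two tools. One is the multiscale bound of Dümbgen and Spokoiny (2001). The other is the use of forward and backward recursions to locate the jumps of all solutions, which underlies the confidence intervals of Frick et al. (2014).

### 1.3 Main results

Suppose that $f$ varies by a small multiple of $N^{-1/2}$ near a given interior window of $m$ observations, over a range of $N$ observations. We show that, on a single event of high probability, the window contains a segment of some solution with probability at most $(m/N)^2$, up to log-factors (Theorem 3.1.2). An error of size $m^{-1/2}$ thus has probability proportional to at most $m^2$, which makes $p=4$ critical.

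The answer to (ii) is no. For suitable Hölder signals, depending on $n$, SMUCE selects short segments at essentially this frequency (Theorem 3.2.1).

For $0<\alpha\le1$, the worst-case $L^p$ error in probability is therefore $n^{-\rho+o(1)}$ (Theorem 3.3.1). Over Hölder balls, for $0<p\le\infty$,

$$\rho=\rho_H:=\frac{\alpha-\min\{\alpha,1/2\}\,(1-4/p)_+}{2\alpha+1}.\tag{1.4}$$

Over the approximation classes, for $0<p<\infty$,

$$\rho=\rho_A:=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac1p,\ \frac{4\alpha}{(2\alpha+1)p}\Big\}.\tag{1.5}$$

Both exponents exceed (1.3) for every finite $p>2$. The upper bounds hold for all solutions at once. In terms of the exponent, maximum likelihood is thus as bad as the worst possible choice of solution.

Section 2 collects preliminaries, Section 3 contains the theorems and their proofs, and Section 4 discusses limitations.

## 2 Mathematical methodology

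### 2.1 Model and notation

Write $f_i=f(i/n)$ and define $\xi(I)$ like $y(I)$. Intervals of indices consist of integers. Put $w(0)=0$, $t=w(1)$ and $\kappa=\min\{q_0/2,1\}$. On $\{1,\dots,n\}$ the function $w$ is strictly increasing and $w(m)/\sqrt m$ is decreasing. In particular $w(m)\le t\sqrt m$. For large $n$ we have $\sqrt{2\log n}\le t\le(a+2)\sqrt{\log n}$.

Doob's inequality gives

$$\mathbf P\Big\{\max_{I\subset[1,r]}|\xi(I)|>x\sqrt r\Big\}\le2e^{-x^2/8}.\tag{2.1}$$

By Dümbgen and Spokoiny (2001, Theorem 2.1), for a Brownian motion $\mathcal B$ there is an almost surely finite random variable $V$ such that

$$\frac{|\mathcal B(x+h)-\mathcal B(x)|}{\sqrt h}\le\sqrt{2\log(1/h)}+V\,\frac{\log\log(e^e/h)}{\sqrt{\log(e/h)}},\qquad0\le x<x+h\le1.\tag{2.2}$$

Consequently the following event has probability tending to one:

$$\mathcal G=\big\{|\xi(I)|\le w(|I|)-\kappa\sqrt{|I|}\ \text{ for all } I \text{ with } |I|\le n/\log n\big\}.$$

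### 2.2 Multiscale change-point segmentation

A value $c$ is *admissible* on an interval $A$ if (1.2) holds for all intervals $I\subset A$. Equivalently, $\underline c(A)\le c\le\overline c(A)$, where

$$\underline c(A)=\max_{I\subset A}\frac{y(I)-w(|I|)}{|I|},\qquad\overline c(A)=\min_{I\subset A}\frac{y(I)+w(|I|)}{|I|}.$$

We call $A$ *feasible* if it has an admissible value. Singletons and subintervals of feasible intervals are feasible.

Formally, a solution is a partition of $[0,n-1]$ into the fewest feasible intervals, with an admissible value on each. It is regarded as a function that is constant on the cells $[i/n,(i+1)/n)$. Let $\mathcal C_n$ be the set of solutions. SMUCE maximizes over $\mathcal C_n$ the sum of the *gains* $2c\,y(A)-c^2|A|$ of the segments.

Each value of the maximizer is the projection of a segment mean onto $[\underline c(A),\overline c(A)]$, so neighboring values differ almost surely. Hence this definition of SMUCE agrees with the usual one, and $\mathcal C_n$ contains the usual solution set.

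Let $F(j)$ and $B(j)$ be the least numbers of feasible intervals partitioning $[0,j]$ and $[j,n-1]$, with $F(-1)=B(n)=0$. Call $u$ a *forward break* if $F(u)>F(u-1)$, and $v$ a *backward break* if $B(v)>B(v+1)$.

**Lemma 2.2.1.** *(i) If $s<u$ are consecutive forward breaks, then $[s,u-1]$ is feasible and $[s,u]$ is not.*

*(ii) Every segment of a solution contains a forward break $u$ and a backward break $v$ with $u\le v$.*

*Proof.* (i) The function $F$ is nondecreasing, with increments at most one. The last interval $[s',u-1]$ of an optimal partition of $[0,u-1]$ satisfies $F(s'-1)<F(u-1)=F(s)$, so $s'\le s$. Feasibility of $[s,u]$ would give $F(u)\le F(s-1)+1=F(u-1)$.

(ii) Let the solution have $K$ segments, one of which is $[i,j]$. Then $F(i-1)+B(j+1)\le K-1$, while $F(x-1)+B(x)\ge K$ for every $x$. Taking $x=j+1$ and $x=i$ shows that $[i,j]$ contains breaks of both kinds. Let $u$ be its first forward break and $v$ its last backward break. If $v<u$, then $F(u-1)+B(u)=F(i-1)+B(j+1)<K$, a contradiction. □

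### 2.3 Function classes

All classes consist of càdlàg functions on $[0,1)$ with $\|f\|_{L^\infty}\le L$.

- $H^\alpha_L$ is defined by $|f(x)-f(x')|\le L|x-x'|^\alpha$.
- $\mathrm{BV}_L$ is defined by total variation at most $L$.
- $\mathcal A^\alpha_L$ is defined by sup-distance at most $Lk^{-\alpha}$ from the step functions with at most $k$ jumps, for all $k\ge1$.

One has $H^\alpha_L\subset\mathcal A^\alpha_L$ and $H^1_L\subset\mathrm{BV}_L\subset\mathcal A^1_L$ (Guo, 2017, Example 3.2.3). We write $N_*=n^{2\alpha/(2\alpha+1)}$.

## 3 Theory

### 3.1 The probability of a short segment

We first show that breaks cannot concentrate at a point near which the signal is flat. No assumption is made on the signal elsewhere. In this subsection, $C$ depends only on $q_0$.

**Lemma 3.1.1.** *Let $u\ge1$ and $1\le N\le n/\log n$ be integers, and suppose that $|f_j-f_u|\le\kappa/\sqrt N$ for all indices $j\in[u-N,u]$. There is an event $E_u\in\sigma(y_j:j<u)$ with*

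$$\mathcal G\cap\{u\text{ is a forward break}\}\subset E_u,\qquad\mathbf P(E_u)\le Ct^4/N.$$

*Proof.* Put $M=\lfloor\kappa^2N/(50t^2)\rfloor$. We may assume $M\ge2$, since otherwise the bound is trivial. Suppose that $\mathcal G$ holds and that $u$ is a forward break. Let $s$ be the preceding break and $A=[s,u-1]$.

(i) *Short intervals near $u$ do not bind.* On $\mathcal G$, the value $f_u$ is admissible on every subinterval of $[u-N,u]$ of length at most $N$. As $[s,u]$ is infeasible, $|A|\ge N$. In particular we can take $E_u=\emptyset$ if $u<N$.

Let $c$ be admissible on $A$. Applying (1.2) on $[u-N,u-1]$ to both $c$ and $f_u$ gives $|c-f_u|\le2t/\sqrt N$. Thus $|f_j-c|\le3t/\sqrt N$ on $[u-N,u]$. Since $3t\sqrt{5M/N}<\kappa$,

$$|z_c(Q)|<w(|Q|)\quad\text{for all nonempty intervals }Q\subset[u-5M+1,u].\tag{3.1}$$

(ii) *The binding value is determined before time $u-M$.* Take $c=\max\{\underline c(A),\overline c([s,u])\}$. This value is admissible on $A$ and lies between $\overline c([s,u])$ and $\underline c([s,u])$. Intervals $I,J\subset[s,u]$ attaining $\underline c([s,u])$ and $\overline c([s,u])$, respectively, therefore satisfy

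$$z_c(I)\ge w(|I|),\qquad z_c(J)\le-w(|J|).$$

At least one of them contains $u$, because $A$ is feasible. We treat the case $u\in I$. The other case follows by a change of sign.

By (3.1), both intervals begin at or before $u-5M$. Suppose that $J$ ends at some $k\ge u-M$. Then

$$z_c(I)-z_c(J)=z_c((k,u])\pm z_c(Q),$$

where $Q\subset A$ is the stretch between the left endpoints. Here $u-k\le M<\min\{|I|,|J|\}$ and $|Q|<\max\{|I|,|J|\}$. By (3.1) and admissibility, the right side is less than $w(|I|)+w(|J|)$, a contradiction.

Hence $J\subset[s,u-M-1]$, and so $c=\overline c([s,u-M-1])$.

(iii) *Reduction to a random walk.* On the whole sample space, now define $s$ as the last forward break before $u-M$, and put $c=\overline c([s,u-M-1])$. Both are measurable for $\mathcal F=\sigma(y_j:j<u-M)$. In the case under consideration they agree with the earlier $s$ and $c$. Put

$$Y_r=\xi([u-r,u-1]),\qquad X=\max_{s\le i<u-M}\big\{z_c([i,u-1])-w(u-i)\big\}.$$

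Then $X-Y_M$ is $\mathcal F$-measurable.

In our case $X\le0$ by admissibility. Removing $u$ from $I$ and using $|z_c(\{u\})|\le t$ gives $X\ge-t$. Moreover, writing $I=[i,u]$, we have for $r\le M$

$$z_c([u-r,u-1])=z_c(I)-z_c(\{u\})-z_c([i,u-r-1])\ge-t.$$

Since $3t/\sqrt N\le1/\sqrt M$, the following event occurs:

$$E^+=\{-t\le X\le0\}\cap\{Y_r+r/\sqrt M\ge-t\text{ for all }r\le T\},\qquad T=\lfloor M/2\rfloor.$$

It depends only on the observations before $u$.

(iv) *The probability of $E^+$.* Given $\mathcal F$ and $Y_1,\dots,Y_T$, the variable $X$ is Gaussian with variance at least $M/2$. So the first event has conditional probability at most $t/\sqrt M$.

For the second event, embed $Y_r=\mathcal B(r)$ and put $\beta=1/\sqrt M$. A Brownian bridge of unit length falls $t$ below its smaller endpoint with probability at most $e^{-2t^2}\le n^{-4}$. Up to an additive $n^{-3}$, the second event therefore has probability at most

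$$\mathbf P\Big\{\inf_{x\le T}(\mathcal B(x)+\beta x)\ge-2t\Big\}=\Phi\Big(\frac{\beta T+2t}{\sqrt T}\Big)-e^{-4\beta t}\,\Phi\Big(\frac{\beta T-2t}{\sqrt T}\Big)\le\frac{2t}{\sqrt T}+4\beta t.$$

Thus $\mathbf P(E^+)\le Ct^2/M\le Ct^4/N$. Take for $E_u$ the union of $E^+$ and its counterpart with the opposite sign. □

**Theorem 3.1.2.** *Assume model (1.1) and Assumption 1. Let $W$ be an interval of $m$ indices and let $1\le N\le n/\log n$ be an integer. Suppose that the values $f_j$, for $j$ within distance $N$ of $W$, differ by at most $\kappa/\sqrt N$. Then*

$$\mathbf P\{\mathcal G,\ W\text{ contains a segment of some }g\in\mathcal C_n\}\le Ct^4\,m/N.$$

*If $W$ contains neither $0$ nor $n-1$, this probability is at most $Ct^8(m/N)^2$.*

*Proof.* Reversing time in Lemma 3.1.1 gives events $E'_v\in\sigma(y_j:j>v)$ for backward breaks $v\le n-2$. For $u\le v$, the events $E_u$ and $E'_v$ are independent. The second bound follows from Lemma 2.2.1(ii) by summing over $u\le v$ in $W$.

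The first bound is trivial if $m=n$. Otherwise $W$ misses $0$ or $n-1$, and we sum over forward or backward breaks alone. □

### 3.2 Short segments of the maximum likelihood solution

**Theorem 3.2.1.** *Assume model (1.1) and Assumption 1. Let $0<\alpha\le1$ and $L,\varepsilon>0$. Let $m=m_n$ be integers such that, for large $n$,*

$$8\le m\le\min\{n^{2/5},N_*n^{-\varepsilon}\},\qquad K_n:=n^{1-\varepsilon}m/N_*^2\ge1.$$

*Then there are functions $f^{(n)}\in H^\alpha_L$ and a constant $\eta>0$ with the following property. Under $f^{(n)}$, with probability tending to one, SMUCE has at least $K_n$ segments of length between $m$ and $15m$ on which*

$$|\hat f_n-f^{(n)}|\ge\eta\sqrt{(\log n)/m}.$$

*Proof.* The signal consists of many copies of a block whose center just requires two jumps. These jumps can occasionally be placed about $m$ points apart. Two narrow notches ensure that little likelihood is gained by moving them further apart. A moderately large noise sum between them then decides the maximization. The rest of the block shields its center from the other data. Throughout, $n$ is large.

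(i) *Construction.* Fix $d$, with $1/d\ge10$ an integer, so small that

$$33d(a+2)^2\le\varepsilon/2,\qquad20\sqrt d\,(a+2)\le0.09.\tag{3.2}$$

Let $N$ be the least multiple of $72d^{-4}$ above $N_*\log^2n$, and put

$$D=200/d^2,\quad\lambda=w(N)/\sqrt N,\quad\mu=\lambda/\sqrt N,\quad r_0=N/\lambda^3,\quad x_0=(1-d)N.$$

Then $\lambda\asymp\sqrt{\log n}$ and $\lambda\le t$. Define a function $\psi$ on the real line, zero except on the following pieces:

- two *peaks*, where $\psi=8$, of radius $1/72$ around $-4D$ and $-D$;
- a *pit* $[-3D,-3D+1]$, where $\psi=-1$;
- a *notch* $[1-2d,1-2d+d^4]$, where $\psi=-d^{-2}$;
- the rest of $[0,\infty)$, where $\psi=1$.

We use the same names for the corresponding index intervals, obtained by multiplying by $N$. Let $h_j$ be $\mu$ times the average of $\psi$ over the interval of radius $1/\log n$ around $j/N$. Note that $h_j=\mu$ for $j\ge x_0$.

The *half-block* has indices $[-5DN,2N]$, signal $h_j$ and profile $\phi=\psi$. For an integer $R\in[2x_0,2.3N]$, chosen in step (iv), the *block* has indices $[-5DN,R+5DN]$, signal $h_{\min\{j,R-j\}}$ and profile $\phi(x)=\psi(\min\{x,R/N-x\})$. In both cases the rescaled domain has length at most $11D$, and $\int|\phi|<5.5$ on it.

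Define $f^{(n)}$ by concatenating as many blocks as fit, padding with zeros, and interpolating linearly. It is bounded by $d^{-2}\mu$ and has Lipschitz constant $O(\mu n\log n/N)$. Its Hölder constant is therefore

$$O\big(\mu(n\log n/N)^\alpha\big)=O\big((\log n)^{-\alpha-1/2}\big),$$

so $f^{(n)}\in H^\alpha_L$.

(ii) *The constraint under regular noise.* Call the noise on a block or half-block *regular* if the inequalities defining $\mathcal G$ hold there, and $|\xi(I)|\le3\sqrt{\lambda|I|}$ whenever $|I|\ge r_0$. Assume this, and let $|c|\le2\mu$.

Intervals with $|I|<r_0$ satisfy (1.2), because $\mu\sqrt{r_0}\to0$. For $I=[i,j]$ let $\tilde I$ be the real interval $[i/N,j/N]$, of length $|\tilde I|$. Uniformly over $|I|\ge r_0$,

$$\frac{w(|I|)}{\lambda\sqrt{|I|}}\to1,\qquad\frac{z_c(I)}{w(|I|)}=|\tilde I|^{-1/2}\int_{\tilde I}(\phi-c/\mu)+o(1).\tag{3.3}$$

Indeed, the noise contributes $O(\lambda^{-1/2})$. The averaging alters only $O(N/\log n)$ signal values, so it contributes $O((\log n)^{-1/2})$ by the Cauchy–Schwarz inequality. We record three consequences.

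**(a)** *For either sign, if $\pm\int_{\tilde I}\phi\le(1-d/4)|\tilde I|^{1/2}$, then $\pm z_c(I)\le w(|I|)$ for all $|c|\le\mu/D$.*

This holds because $\sqrt{11D}/D<d/4$. Call $I$ *slack* if the hypothesis holds for both signs. An interval is slack if $|\tilde I|\ge D-2$. It is also slack if it meets the support of $\phi$ in at most half of one peak, since $8/\sqrt{72}<0.95$.

**(b)** *Every interval $A$ has $\overline c(A)\ge-\mu/D$. If $A$ contains a pit or a notch, then also $\overline c(A)\le\mu/D$.*

The second claim follows by applying (3.3) to the pit or notch. For the first, observe that

$$\int_{\tilde I}\phi\ge-\min\{|\tilde I|^{1/2},d^{-2}|\tilde I|\}.$$

This is immediate if $\tilde I$ meets at most one negative piece. If it meets a pit and another negative piece, then $|\tilde I|\ge D$. If it meets just the two notches, the integral is positive. At $c=-\mu/D$, the main term in (3.3) is therefore at least $-1+d^2/D$.

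**(c)** *The interval of radius $N$ around the center of a peak is infeasible.*

By (3.3) at $c=3\mu/2$, the peak forces a value above $3\mu/2$, and the flat stretch beside it forces a value below $3\mu/2$.

(iii) *The first violation in a half-block.* Put $c_0=\overline c([-N,x_0])$ and

$$X_x=\max_{-N\le i\le N/2}\big\{z_{c_0}([i,x])-w(x-i+1)\big\},\qquad\nu=\inf\{x\in[x_0,2N]:X_x>0\}.$$

If $\nu$ is finite, then $[-N,\nu]$ is infeasible. Let $\mathcal H$ be the event that

1. $(1-d/2)N<\nu\le(1+d)N$, $|c_0|\le\mu/D$, and $c_0$ is admissible on $[-DN,\nu-1]$;
2. $|\xi(I)|\le\sqrt{\lambda\max\{|I|,r_0\}}$ for all $I\subset[-5DN,\nu]$;
3. $|\xi((\nu-r,\nu])|\le\lambda\sqrt{dr}$ for $1\le r\le r_0$.

The event $\mathcal H\cap\{\nu=x\}$ depends only on $(\xi_j)_{j\le x}$. We claim that $\mathbf P(\mathcal H)\to1$.

*Property 2.* For $k\ge0$, the intervals of length at most $2^{k+1}r_0$ lie in $O(2^{-k}\lambda^3)$ windows of about twice that length. By (2.1), the inequality in property 2 fails somewhere in the half-block with probability $O(\lambda^3e^{-\lambda/64})=o(1)$. So with probability tending to one, it holds on the whole half-block and the noise is regular.

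*Property 1.* Assume regular noise. By (b), $|c_0|\le\mu/D$. Applying (3.3) to $[0,(1+d)N]$ gives $\nu\le(1+d)N$, because

$$1+d-d^2-d^4-(1+d)/D>\sqrt{1+d}.$$

Now let $I=[i,x]\subset[-DN,(1+d)N]$. If $i<-N$, then $I$ is slack. For intervals meeting the peak this was noted under (a), and for the others $0\le\int_{\tilde I}\phi\le0.8|\tilde I|^{1/2}$.

Let $i\ge-N$. The inequality $z_{c_0}(I)\ge-w(|I|)$ holds by the definition of $c_0$ if $x\le x_0$. If $x>x_0$ it holds by (a), since then $\int_{\tilde I}\phi\ge0$.

The inequality $z_{c_0}(I)\le w(|I|)$ holds by (a) if $x\le(1-d/2)N$ or $i>N/2$, since then $\int_{\tilde I}\phi\le\min\{|\tilde I|,1-d/2\}$. In particular $\nu>(1-d/2)N$. For the remaining intervals with $x<\nu$, it holds by the definition of $\nu$.

*Property 3.* For $0.4N\le k<n$ we have $0\le w(k+1)-w(k)\le w(k)/(2k)\le0.8\mu$. Hence, whenever $|c_0|\le\mu/D$,

$$0\le X_{x+1}-X_x-\xi_{x+1}\le2\mu,\qquad x_0\le x<2N.\tag{3.4}$$

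Fix a power of two $\ell\le2r_0$, and let $k=\lceil4t^2\ell\rceil=o(N)$. Call $x\in[x_0,(1+d)N]$ *critical* if $|c_0|\le\mu/D$, $x<\nu$ and $X_x>-2t\sqrt\ell$. This depends only on the noise up to $x$.

Given that $x$ is critical, $\xi((x,x+k])>2t\sqrt\ell$ has probability at least $1-\Phi(1)>1/7$. By (3.4) it implies $\nu\le x+k$. Therefore

$$\sum_x\mathbf P\{x\text{ is critical}\}\le7\sum_x\mathbf P\{x<\nu\le x+k\}\le7k.$$

Suppose that the noise is regular and that property 3 fails for some $r\in(\ell/2,\ell]$. Each of the $\ell$ points $x\in[\nu-2\ell,\nu-\ell)$ is then critical, since (3.4) gives $X_x>-t\sqrt{2\ell}-4\mu\ell$. For each of them, $(x,x+2\ell]$ contains an interval with $|\xi(I)|>\lambda\sqrt{d\ell/2}$.

By independence, (2.1) and Markov's inequality, this situation has probability at most $(7k/\ell)\cdot2e^{-d\lambda^2/32}$. Summing over the $O(\log n)$ values of $\ell$ gives $o(1)$. This proves the claim.

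(iv) *Successful blocks.* Take an independent copy $(\nu',\mathcal H')$ of $(\nu,\mathcal H)$. On $\mathcal H\cap\mathcal H'$, the sum $\nu+\nu'$ ranges over at most $N/2$ consecutive integers. By the pigeonhole principle there is a deterministic $R\in[2x_0,2(1+d)N+2m]$ with

$$\mathbf P\{\mathcal H,\ \mathcal H',\ m\le R-\nu-\nu'-1<2m\}\ge m/(2N).\tag{3.5}$$

Use this $R$ in the construction.

In a block, compute $(\nu,\mathcal H)$ from $h_j+\xi_j$ and $(\nu',\mathcal H')$ from $h_j+\xi_{R-j}$. For $x+x'<R$, the events $\mathcal H\cap\{\nu=x\}$ and $\mathcal H'\cap\{\nu'=x'\}$ involve disjoint sets of noise variables. Thus (3.5) remains valid. Given these two events, the noise in the gap $Q=(\nu,R-\nu')$ is still independent standard Gaussian. The two sequences also coincide with the actual observations up to $\nu$ and $\nu'$, because $h_j=\mu$ for $j\ge x_0$.

Call the block *successful* if the event in (3.5) occurs and

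$$0\le\frac{\xi(Q)}{\sqrt{|Q|}}-8\sqrt d\,\lambda\le1,\qquad\Big|\xi(I)-\frac{|I|}{|Q|}\xi(Q)\Big|\le\sqrt{|I|\log n}\quad\text{for all }I\subset Q.\tag{3.6}$$

The two conditions are conditionally independent. The second has probability tending to one by (2.2), as $|Q|\le2n^{2/5}$. By (3.2), success has probability at least

$$(m/N)e^{-33d\lambda^2}\ge(m/N)n^{-\varepsilon/2}.$$

The number of blocks is of order $n/N$, and they are independent. The number of successes is thus binomial, with a mean whose ratio to $K_n\ge1$ tends to infinity. With probability tending to one, $\mathcal G$ holds and at least $K_n$ blocks succeed.

From now on assume $\mathcal G$ and fix a successful block. Its noise is regular, by property 2 and $t\sqrt{2m}\le\sqrt{\lambda r_0}$.

(v) *A competing solution.* Let $A$ be the segment of SMUCE containing $-2DN$, and $A'$ the one containing $R+2DN$. By (c), $A\subset(-4DN-N,-DN+N)$. We claim that $A^*=[\min A,-DN-1]$ has an admissible value of modulus at most $\mu/D$.

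- If $A$ contains the pit, take $\overline c(A)$ and use (b). Subintervals of $A^*$ that are not contained in $A$ end to the right of $-2DN$, so they are slack.
- Otherwise $\min A>-3DN$, and we take $c=-\mu/D$. The inequalities $z_c(I)\ge-w(|I|)$ hold by (b). The opposite ones hold by (a), because the profile on $A^*$ is positive only on half a peak.

Next, put $S^*=[\nu,R-\nu']$ and $v=y(Q)/|Q|$. The signal equals $\mu$ on $S^*$. For $I\subset S^*$, property 3, (3.6) and (3.2) give

$$|z_v(I)|\le\sqrt{|I|\log n}+20\sqrt d\,\lambda\le1.09\sqrt{|I|\log n}\le w(|I|).$$

The last step uses $|I|\le2n^{2/5}+1$ and $1.09<\sqrt{1.2}$. So $v$ is admissible on $S^*$.

The two end observations of $S^*$ are at least $-\sqrt d\,\lambda$. Since $|Q|\ge8$ and $v\sqrt{|Q|}\ge8\sqrt d\,\lambda$, the gain of $v$ on $S^*$ is at least

$$v^2|Q|-4v\sqrt d\,\lambda-2v^2\ge v^2|Q|/2\ge32d\lambda^2.\tag{3.7}$$

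Replace the segments of SMUCE from $A$ to $A'$ by five segments: $A^*$, then $[-DN,\nu-1]$ with value $c_0$, then $S^*$, and then the two analogous segments on the right. All five carry admissible values. By minimality, SMUCE has at most five segments from $A$ to $A'$.

On the other hand, $[-DN-N,-DN+N]$, $[-N,\nu]$ and their two analogues on the right are disjoint and infeasible. Each therefore contains a jump. So SMUCE has exactly five segments there, and the competitor is also a solution. The middle segment $S$ of SMUCE satisfies $S^*\subset S\subset[-N,R+N]$. The other four have length at least $(D-2)N$.

(vi) *Comparison of likelihoods.* By (3.3), $|y(I)|\le6\lambda\sqrt N$ whenever $|I|\ge r_0$. A gain on $I$ never exceeds $y(I)^2/|I|$. Hence each of the four outer segments of SMUCE gains at most $37\lambda^2/D$. Each outer segment of the competitor has a value of modulus at most $\mu/D$, and so gains at least $-23\lambda^2/D$.

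Let $c_S$ be the value of SMUCE on $S$. By maximality and (3.7),

$$2c_S\,y(S)-c_S^2|S|\ge(32d-240/D)\lambda^2\ge25d\lambda^2.\tag{3.8}$$

In particular,

$$|y(S)|\ge5\lambda\sqrt{d|S|}.\tag{3.9}$$

If $S$ meets a notch, it contains the adjacent inner stretch of rescaled length $d-d^4$, on which $\phi=1$. Thus $\int_{\tilde S}\phi\ge0$, and this integral is at least $d/2$ if $S$ contains a notch. In the latter case $y(S)>0$ by (3.3), and $c_S\le\mu/D$ by (b). The gain would then be at most $12\lambda^2/D$, contrary to (3.8).

So $S$ contains neither notch, and $|\tilde S|\le R/N-2(1-2d)\le7d$. If $|S|\ge r_0$, then (3.3) gives $|y(S)|\le(\sqrt{7d}+o(1))\lambda\sqrt{|S|}$, contrary to (3.9).

Hence $|S|<r_0$, and the signal contributes only $o(\sqrt{|S|})$ to $y(S)$. Property 3 on both sides of $Q$, together with (3.6), gives

$$|y(S)|\le(1+o(1))\sqrt d\,\lambda\,\big(8\sqrt{2m}+2\sqrt{|S|}\big).$$

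With (3.9), this yields $|S|\le15m$ and then $|y(S)|\le20\lambda\sqrt{dm}$. Now (3.8) implies $|c_S|\ge\frac58\lambda\sqrt{d/m}$. Finally, $|S|\ge m$ and $\|f^{(n)}\|_{L^\infty}=o(\lambda/\sqrt m)$, which completes the proof. □

### 3.3 Convergence rates

**Theorem 3.3.1.** *Assume model (1.1) and Assumption 1, and let $0<\alpha\le1$ and $L>0$. Let $(\mathcal K,\rho)$ be either $(H^\alpha_L,\rho_H)$ with $0<p\le\infty$, or $(\mathcal A^\alpha_L,\rho_A)$ with $0<p<\infty$, where the exponents are given by (1.4) and (1.5).*

*(i) There is a constant $C$ such that*

$$\sup_{f\in\mathcal K}\mathbf P_f\Big\{\sup_{g\in\mathcal C_n}\|g-f\|_{L^p}>n^{-\rho}(\log n)^C\Big\}\to0.$$

*(ii) For every $\delta>0$,*

$$\sup_{f\in\mathcal K}\mathbf P_f\big\{\|\hat f_n-f\|_{L^p}>n^{-\rho-\delta}\big\}\to1.$$

*(iii) If $\alpha<1/2$, there is $\eta>0$ such that*

$$\sup_{f\in H^\alpha_L}\mathbf P_f\big\{\|\hat f_n-f\|_{L^\infty}\ge\eta\sqrt{\log n}\big\}\to1.$$

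*Conversely, $\|\hat f_n-f\|_{L^\infty}=O(\sqrt{\log n})$ on $\mathcal G$, uniformly over $H^\alpha_L$.*

*Proof.* We write $\lesssim$ for inequality up to a factor $C(\log n)^C$.

*A general upper bound.* Let $N_i$ be the largest positive integer $N\le n/\log n$ such that $f$ has oscillation at most $\kappa/\sqrt N$ within distance $2N/n$ of $i/n$. Put $N_i=1$ if there is none. Let $H_i$ be the minimum of $N_i$ and the lengths of all segments containing $i$, over all solutions.

Given $g\in\mathcal C_n$, apply (1.2) to $H_i$ consecutive indices that include $i$ and lie in its segment. On $\mathcal G$ this gives

$$|g(x)-f(x)|\le Ct/\sqrt{H_i},\qquad x\in[i/n,(i+1)/n).\tag{3.10}$$

When $N_i=1$ by convention, we use $\|f\|_{L^\infty}\le L$ here. This already proves the last assertion of (iii), as well as (i) for $p=\infty$ and $\alpha\le1/2$.

Let $\pi(m)=n^{-1}\#\{i:H_i\le m\}$. For finite $p$, on $\mathcal G$,

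$$\sup_{g\in\mathcal C_n}\|g-f\|_{L^p}^p\lesssim N_*^{-p/2}+\sum_{m=2^k\le N_*}m^{-p/2}\pi(m).\tag{3.11}$$

For $m<N_i$, apply Theorem 3.1.2 to $W=(i-m,i+m)\cap[0,n-1]$ with $N=N_i$. At most $2m$ of these windows contain an endpoint of the sample. Hence

$$\mathbf E(\pi(m);\mathcal G)\lesssim\frac1n\sum_i\min\{1,m/N_i\}^2+\frac mn\max_i\min\{1,m/N_i\}.\tag{3.12}$$

*Upper bound for $H^\alpha_L$.* Here $N_i\ge N_*/C$, so (3.12) is $\lesssim(m/N_*)^2$. The expectation of (3.11) on $\mathcal G$ is thus $\lesssim N_*^{-\min\{p/2,2\}}$. Markov's inequality proves (i) for finite $p$ if $p\le4$ or $\alpha\le1/2$.

For $\alpha>1/2$, put $m_*=\lfloor N_*^2/(n\log^5n)\rfloor$. Every interval of length at most $m_*$ lies in one of $O(n/m_*)$ windows of length at most $2m_*$, of which boundedly many contain an endpoint. By Theorem 3.1.2, the probability that $\mathcal G$ holds and some solution has so short a segment is

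$$O\big(t^8nm_*/N_*^2+t^4m_*/N_*\big)=o(1).$$

On the rest of $\mathcal G$ we have $H_i>m_*$ for all $i$, and (3.10) proves (i) for $p=\infty$. For $4<p<\infty$, only the terms with $m>m_*$ remain in (3.11). Their expectation is

$$\lesssim m_*^{2-p/2}N_*^{-2}\lesssim n^{-p\rho_H}.$$

*Upper bound for $\mathcal A^\alpha_L$.* Put $b=1+1/(2\alpha)$, so that $N_*^b=n$. For an integer $r\le2N_*$, approximate $f$ within $\kappa/(2\sqrt r)$ by a step function with $O(r^{1/(2\alpha)})$ jumps. Then $N_i\ge r$ unless $i/n$ is within $2r/n$ of a jump. The fraction of indices with $N_i<r$ is therefore $O((r/N_*)^b)$.

Splitting (3.12) according to the dyadic size of $N_i$, and using $m/n\le(m/N_*)^b$, gives

$$\mathbf E(\pi(m);\mathcal G)\lesssim(m/N_*)^{\min\{b,2\}}.$$

The expectation of (3.11) on $\mathcal G$ is thus $\lesssim N_*^{-\min\{p/2,b,2\}}=n^{-p\rho_A}$. This completes (i).

*Lower bounds.* We use four signals.

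First, let $f(x)=c_1N_*^{-1/2}\sin(nx/N_*)$ with $c_1>0$ small. Then $f\in H^\alpha_L$, and $|\sum_{i\in I}f_i|\le\kappa\sqrt{|I|}$ for all intervals $I$. On $\mathcal G$, zero is admissible on every interval of length at most $n/\log n$, so SMUCE has $O(\log n)$ jumps. It is then constant on most periods of $f$, and its error is at least $N_*^{-1/2}/C$.

Second, let $\alpha<1/2$. Apply Theorem 3.2.1 with $m=8$ and small $\varepsilon$. This proves (iii). For finite $p$ it gives $\|\hat f_n-f^{(n)}\|_{L^p}^p\ge n^{-\varepsilon}N_*^{-2}$.

Third, let $\alpha\ge1/2$. Apply Theorem 3.2.1 with $m=\lceil n^{\varepsilon-1}N_*^2\rceil$ and small $\varepsilon$. For $4\le p\le\infty$, one short segment gives an error of at least

$$m^{-1/2}(m/n)^{1/p}\ge n^{-\rho_H-\varepsilon}.$$

These three signals prove (ii) for $H^\alpha_L$.

Fourth, $f=L\mathbf 1_{[1/(2n),1)}$ lies in $\mathcal A^\alpha_L$ and has distance at least $n^{-1/p}/C$ from every function that is constant on the cells. Together with the first two signals, it proves (ii) for $\mathcal A^\alpha_L$. Here we use that the third term in (1.5) is at least $1/p$ when $\alpha\ge1/2$. □

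**Example 3.3.2.** (i) *Lipschitz functions.* The exponent is $1/3$ for $p\le4$ and $1/6+2/(3p)$ for $p\ge4$. With high probability, no solution has a segment of fewer than $n^{1/3}/\log^5n$ observations. For suitable signals, SMUCE has one of at most $n^{1/3+\delta}$ observations, for any fixed $\delta>0$.

(ii) *Bounded variation functions.* Since $\mathrm{BV}_L\subset\mathcal A^1_L$, every solution attains $n^{-\min\{1/3,1/p\}}$ up to log-factors, for all $p<\infty$. No estimator does better. The class contains $H^1_L$, and it contains two step functions at distance of order $n^{-1/p}$ that agree on the grid. The same argument shows that every solution is minimax up to log-factors over $\mathcal A^\alpha_L$, for all finite $p$, when $1/2\le\alpha\le1$.

**Remark 3.3.3.** The loss over $H^\alpha_L$ for $p>4$ comes from the choice of solution. On $\mathcal G$, all intervals of length at most $N_0=\min_iN_i\ge N_*/C$ are feasible. Choose a solution that maximizes the product of the segment lengths, and suppose it has a segment $S$ with $2|S|+1\le N_0$. A neighbor of length at most $|S|+1$ could be merged with $S$, contrary to minimality. A longer neighbor could give one point to $S$, increasing the product. So all segments have length at least $N_0/2$. As in (3.10), the sup-norm error of this solution is $O(n^{-\alpha/(2\alpha+1)}\sqrt{\log n})$ on $\mathcal G$.

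## 4 Discussion and outlook

Minimality makes short segments rare, because each one requires two independent first-passage events to occur close together. A long signal offers many opportunities for this coincidence, and maximum likelihood does not avoid them. Several points remain open.

(a) We have identified exponents, but in general not the factors $n^{o(1)}$. In particular, uniform consistency of SMUCE over $H^{1/2}_L$ is undecided.

(b) Lemma 3.1.1 uses Gaussian noise and the system of all intervals. For the dyadic partition system, breaks can concentrate on coarse grid points and the proof does not apply.

(c) The lower bounds are asymptotic and use signals that depend on $n$. They do not say how SMUCE behaves at moderate sample sizes, or on a fixed simple signal such as $f(x)=x$.
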